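\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\usepackage[margin=2.8cm]{geometry}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Mag}{Mag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimally Weighted Eigenvalue Bounds for Long Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Eigenvalue Method estimates the size of a code by the Inertia-type and Ratio-type bounds. With arbitrary weights in place of polynomials, these become the weighted inertia bound and the Lov\'asz theta number. We prove a common lower bound on both quantities for translation-invariant graph metrics, distance-regular graphs and products of paths. From it we obtain their exact exponential rate at every relative distance in the Hamming metric, the Lee metric over even alphabets, the city block metric and the Varshamov metric. We also obtain it at small relative distance in every additive translation-invariant graph metric. In all these cases the two rates coincide, and a covering of the space by anticodes already attains them. In the Hamming, even Lee and city block metrics, it follows that the Delsarte--Schrijver bound is exponentially stronger than every inertia or ratio bound. We also exhibit an additive metric in which the weighted inertia bound is exponentially stronger than Delsarte's bound.

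\medskip

\noindent \textbf{Keywords:} error-correcting code, eigenvalue bounds, weighted inertia bound, Lov\'asz theta number, magnitude of a graph.\\
\noindent \textbf{MSC:} 94B65, 05C50
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much eigenvalue bounds can prove about long error-correcting codes. Many metrics of coding theory are the geodesic distance of a graph $G$, and the largest size of a code of minimum distance greater than $k$ is then the $k$-independence number $\alpha_k(G)$. The Eigenvalue Method of Abiad, Peters and Ravagnani~\cite{APR} estimates this number by the Inertia-type and Ratio-type bounds of~\cite{ACF}. Each of them depends on the spectrum of $p(A)$, where $A$ is the adjacency matrix and $p$ is a polynomial of degree at most $k$.

For short lengths the method often improves on classical bounds, and it is sometimes sharp. Its place among the other techniques is less clear. Two questions are left open in~\cite[Section~3]{APR}: whether Delsarte's linear programming bound~\cite{Delsarte} is stronger than the Eigenvalue Method, and how the Inertia-type bound compares with the Lov\'asz theta number.

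Both questions are best asked for the strongest form of the method, in which $p(A)$ is replaced by an arbitrary Hermitian matrix that vanishes on pairs at distance greater than $k$. The Ratio-type bound then becomes the theta number $\vartheta_k(G)$ of the $k$-th power graph~\cite{Lovasz}. The Inertia-type bound becomes the weighted inertia bound $\iota_k(G)$; see~\cite{CF,GMP}. The latter is at least as strong as Haemers' rank bound~\cite{Haemers} over $\R$ and $\C$. It is hard to evaluate because it is not the value of a convex program, so one cannot assume that the best weights respect the symmetries of the space.

Lower bounds on the weighted inertia bound are recent. Sinkovic~\cite{Sinkovic} found a graph for which no real weights make it tight. Kwan and Wigderson~\cite{KW} showed that it is linear in the order for $C_4$-free graphs. Tang, Zhang and Elphick~\cite{TZE} bounded it from below for complements of expanders, and Chen and Zhang improved their estimate; see~\cite[Theorem~3]{ABM}. For each fixed $k\geq 3$, Abiad, van de Berg and Mattheus~\cite{ABM} used random Cayley graphs to obtain graphs of order $N$ with $\alpha_k=2$ and $\iota_k=\widetilde\Omega(N^{1/(2k)})$. These results do not determine the bound on the graphs of coding theory. To our knowledge, its exponential rate was unknown even in the binary Hamming space.

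Our main result, Theorem~\ref{th:main}, is a lower bound on $\iota_k$ and $\vartheta_k$ at the same time. For a translation-invariant graph metric on $N$ points, with distance enumerator $\Phi(z)=\sum_x z^{d(0,x)}$, it reads
\[
\min\{\vartheta_k(G),\,2\iota_k(G)\}\ \geq\ \frac{N}{s^{-k}\Phi(s^2)}.
\]
Here $s\in(0,1)$ is any number such that the matrix $(z^{d(a,b)})_{a,b}$ is invertible for all complex $z$ with $|z|\leq s$. The denominator is the Chernoff estimate for the volume of a ball of radius $k/2$. So, within this range of $s$, no choice of weights gains more over sphere packing than twice the slack in that estimate. The theorem also covers the city block metric, which is not regular. There $N/\Phi(s^2)$ is replaced by Leinster's magnitude of the graph~\cite{Leinster}.

In several metrics the lower bound is tight up to subexponential factors. In the Hamming metric over a fixed alphabet of size $q$, for all $1\leq k<n$, both $\iota_k$ and $\vartheta_k$ are within a factor polynomial in $n$ of
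\[
q^{\,n(1-H_q(k/2n))}\quad\text{if } k\leq 2n/q,\qquad\qquad (q-1)^{n-k}\quad\text{if } k> 2n/q.
\]
We also find their common exponential rate, at every relative distance, in the city block metric, the Varshamov metric and the Lee metric over even alphabets. In the Hamming space, $\vartheta_k/q^n$ is the largest possible probability that $n$ uniform $k$-wise independent symbols all vanish, a quantity estimated in~\cite{PYY}. Our result also gives the exact exponent of an orthogonal rank that Bri\"et and Zuiddam~\cite{BZ} proved to be exponential.

This answers both questions of~\cite{APR} for long codes in the Hamming, even Lee and city block metrics. The best inertia bound has the same rate as the theta number. Delsarte's bound, in Schrijver's form~\cite{Schrijver} when there is no association scheme, is exponentially stronger than both. These answers do not extend to all metrics: we give an additive metric in which $\iota_n\leq 7^n$ while Delsarte's bound is at least $8^n$.

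Our results concern the strength of the method, and they give no new upper bounds on codes. For the odd Lee metric, and for the sum-rank metric with blocks of a fixed size, we determine the rate only at small relative distance. Theorem~\ref{th:main} applies to the phase-rotation and cyclic burst metrics, but we do not determine their rates.

The paper is structured as follows. Section~\ref{sec:prelim} defines the weighted bounds. Section~\ref{sec:main} proves the general lower bound and a matching upper bound for additive metrics. Section~\ref{sec:metrics} treats the individual metrics, and Section~\ref{sec:delsarte} compares the outcome with Delsarte's bound.

\section{Preliminaries}\label{sec:prelim}

All graphs are finite and connected, with at least two vertices. We write $\one$ for the all-ones vector, $J$ for the all-ones matrix, and $\log$ for the natural logarithm. The $q$-ary entropy function is
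\[
H_q(x):=x\log_q(q-1)-x\log_q x-(1-x)\log_q(1-x).
\]
The numbers of positive and of nonnegative eigenvalues of a Hermitian matrix $M$ are $n_{+}(M)$ and $n_{\geq0}(M)$. A \emph{contraction} is a matrix of operator norm at most $1$.

\subsection{Coding theory}
Let $G$ be a graph with vertex set $V$ and geodesic distance $d$, and let $k\geq1$ be an integer. A pair of vertices $a,b$, not necessarily distinct, is \emph{near} if $d(a,b)\leq k$ and \emph{far} otherwise. Thus $\alpha_k(G)$ is the largest size of a set whose distinct elements are pairwise far. An \emph{anticode} is a set in which all pairs are near, such as a ball of radius $k/2$. We write $\cov_k(G)$ for the least number of anticodes that cover $V$.

The \emph{additive metric} over $G$ is the distance $\sum_i d(x_i,y_i)$ on $V^n$. It is the geodesic distance of the Cartesian power $G^{\Box n}$. The complete graph $K_q$ gives the Hamming metric, the cycle $C_q$ gives the Lee metric, and the path $P_m$ on $m$ vertices gives the city block metric. We say that $k=\lfloor\delta n\rfloor$ has \emph{relative distance} $\delta$.

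\subsection{Graph theory}
Let $\lambda_1\geq\dots\geq\lambda_N$ be the eigenvalues of the adjacency matrix $A$, and let $p$ be a real polynomial of degree at most $k$. Let $w(p)$ and $W(p)$ be the least and the greatest diagonal entry of $p(A)$, and put $\lambda(p):=\min_{i\geq2}p(\lambda_i)$. The \emph{Inertia-type bound} and the \emph{Ratio-type bound}~\cite{ACF} on $\alpha_k(G)$ are
\[
\min\big\{|\{i:p(\lambda_i)\geq w(p)\}|,\ |\{i:p(\lambda_i)\leq W(p)\}|\big\}
\qquad\text{and}\qquad
N\,\frac{W(p)-\lambda(p)}{p(\lambda_1)-\lambda(p)}.
\]
The second requires that $G$ be regular and that $p(\lambda_1)>\lambda(p)$.

\begin{definition}
The \emph{weighted inertia bound} $\iota_k(G)$ is the minimum of $n_{\geq0}(B)$ over all Hermitian matrices $B$ indexed by $V$ that vanish on the diagonal and on far pairs.

The \emph{theta number} $\vartheta_k(G)$ is the maximum of $\sum_{a,b}X_{ab}$ over all real positive semidefinite matrices $X$ of trace $1$ that vanish on near pairs of distinct vertices. The \emph{Delsarte--Schrijver bound} $\vartheta'_k(G)$ is the same maximum over the matrices $X$ that are also entrywise nonnegative.
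\end{definition}

Schrijver~\cite{Schrijver} proved that $\vartheta'_k(G)$ equals Delsarte's linear programming bound whenever the near pairs form a union of classes of a symmetric association scheme. The following inequalities are standard~\cite{CF,Lovasz,Schrijver}:
\[
\alpha_k(G)\leq\iota_k(G),\qquad \alpha_k(G)\leq\vartheta'_k(G)\leq\vartheta_k(G)\leq\cov_k(G).
\]
The next lemma collects known facts (see also~\cite{APR,GMP}), with short proofs for completeness.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item $\iota_k(G)$ is the minimum of $n_+(M)$ over all Hermitian $M$ that have positive diagonal and vanish on far pairs.
\item $\iota_k(G)$ is at most the rank of any complex matrix that has nonzero diagonal entries and vanishes on far pairs. In particular, $\iota_k(G)\leq\cov_k(G)$.
\item Every Inertia-type bound is at least $\iota_k(G)$, and every Ratio-type bound is at least $\vartheta_k(G)$.
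\end{enumerate}
\end{lemma}

\begin{proof}
(i) For small $\varepsilon>0$ we have $n_+(B+\varepsilon I)=n_{\geq0}(B)$. Conversely, a diagonal congruence gives $M$ unit diagonal without changing $n_+(M)$, and then $n_{\geq0}(M-I)\leq n_+(M)$.

(ii) Scale the rows of the given matrix $M$ so that it has unit diagonal. The quadratic form of $M+M^*$ vanishes on $\ker M$, so $n_+(M+M^*)$ is at most the rank of $M$. For the second claim, partition $V$ into anticodes and take the corresponding block diagonal matrix with all-ones blocks.

(iii) Let $B$ be $p(A)$ with its diagonal set to zero. Then $B\preceq p(A)-w(p)I$, so $n_{\geq0}(B)$ is at most the first term of the Inertia-type bound. For the second term use $-p$. If $G$ is regular, then
\[
p(A)-\lambda(p)I-\frac{p(\lambda_1)-\lambda(p)}{N}\,J\succeq0.
\]
Taking the trace inner product with a matrix $X$ feasible for $\vartheta_k(G)$ shows that $\sum_{a,b}X_{ab}$ is at most the Ratio-type bound.
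\end{proof}

\section{A lower bound on weighted eigenvalue bounds}\label{sec:main}

In this section we state the conditions under which our lower bound applies, prove it, and match it for additive metrics.

For $z\in\C$ let $Z(z):=(z^{d(a,b)})_{a,b\in V}$, so that $Z(0)=I$ and $Z(1)=J$. When $Z(u)$ is invertible, put
\[
y(u):=Z(u)^{-1}\one,\qquad \Mag_G(u):=\sum_{a\in V}y_a(u).
\]
These are the \emph{weighting} and the \emph{magnitude} of $G$ in the sense of~\cite{Leinster}. We call $s\in(0,1)$ \emph{admissible} for $G$ if the following conditions hold.
\begin{enumerate}[label=(A\arabic*)]
\item The matrix $Z(z)$ is invertible for all $z\in\C$ with $|z|\leq s$.\label{A1}
\item All entries of $y(s^2)$ are positive.\label{A2}
\item With $Y:=\diag y(s^2)$, the matrix $Y^{1/2}Z(z)Y^{1/2}$ is normal whenever $|z|=s$.\label{A3}
\end{enumerate}
For translation-invariant metrics only \ref{A1} needs to be checked; see Lemma~\ref{lem:admissible}.

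\begin{theorem}\label{th:main}
Let $s$ be admissible for $G$. Then for every $k\geq1$,
\[
\vartheta_k(G)\geq s^k\Mag_G(s^2)\qquad\text{and}\qquad \iota_k(G)\geq\tfrac12\,s^k\Mag_G(s^2).
\]
\end{theorem}

By Lemma~\ref{lem:basic}, the first inequality holds for every Ratio-type bound as well. The second holds for every Inertia-type bound and every complex rank bound.

\subsection{Proof of the lower bound}
The first step shows that a rank-one matrix of large norm can be turned into a contraction by changing only its entries on far pairs. The construction is a matrix version of a classical device from extremal problems in Hardy spaces, namely division by a zero-free kernel.

\begin{lemma}\label{lem:completion}
Let $s$ be admissible, and put $v_a:=\sqrt{s^k y_a(s^2)}$ for $a\in V$. There is a real symmetric contraction $U$ such that $U_{ab}=v_av_b$ for all near pairs $a,b$.
\end{lemma}

\begin{proof}
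Write $y=y(s^2)$ and $T(z):=Y^{1/2}Z(z)Y^{1/2}$. Define
\[
K(\zeta):=T(s\zeta)^{-1}\,T(s/\zeta)=Y^{-1/2}\,Z(s\zeta)^{-1}Z(s/\zeta)\,Y^{1/2}.
\]
The entries of $K$ are rational functions. By \ref{A1}, their only possible pole in the closed unit disc is at $0$. We need three properties of $K$.

First, let $|\zeta|=1$. Then $s/\zeta$ is the conjugate of $s\zeta$, so $T(s/\zeta)=T(s\zeta)^*$. Since $T(s\zeta)$ is normal, $K(\zeta)$ is unitary.

Second, $Z(s^2)^{-1}Z(1)=y\one^\top$, and therefore $K(s)_{ab}=\sqrt{y_ay_b}$ for all $a,b$.

Third, $K_{ab}$ has a pole of order at most $d(a,b)$ at $0$. To see this, expand $Z(z)^{-1}=\sum_{j\geq0}(I-Z(z))^j$ for small $z$. By the triangle inequality, every monomial in the $(a,c)$ entry of this series has degree at least $d(a,c)$. Hence each term of
\[
\sum_{c\in V}\big(Z(s\zeta)^{-1}\big)_{ac}\,(s/\zeta)^{d(c,b)}
\]
has a pole of order at most $d(c,b)-d(a,c)\leq d(a,b)$.

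Now let $U_0$ be the average of $\zeta^kK(\zeta)$ over the unit circle with respect to the Poisson measure at $s$:
\[
U_0:=\frac1{2\pi}\int_0^{2\pi}e^{ik\theta}K(e^{i\theta})\,\frac{1-s^2}{|e^{i\theta}-s|^2}\,\mathrm d\theta.
\]
As an average of unitary matrices, $U_0$ is a contraction. If $d(a,b)\leq k$, then $\zeta^kK(\zeta)_{ab}$ is holomorphic on the closed disc. The Poisson formula gives $(U_0)_{ab}=s^kK(s)_{ab}=v_av_b$. Let $U$ be the average of $U_0$, $\overline{U_0}$, $U_0^\top$ and $U_0^*$.
\end{proof}

The second step converts such a contraction into lower bounds. Its inertia part is a version, with signed weights and without regularity, of the expander bounds of~\cite{TZE} and of Chen and Zhang~\cite[Theorem~3]{ABM}. Diagonal scaling was used for lower bounds on inertia in~\cite{KW}, and earlier for lower bounds on rank by Forster~\cite{Forster}.

\begin{lemma}\label{lem:scaling}
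Let $v\in\R^V$ have positive entries. Suppose that a real symmetric contraction $U$ satisfies $U_{ab}=v_av_b$ for all near pairs. Then $\vartheta_k(G)\geq\|v\|^2$ and $\iota_k(G)\geq\|v\|^2/2$.
\end{lemma}

\begin{proof}
The matrix $S:=I-U+vv^\top$ has unit diagonal, vanishes on near pairs of distinct vertices, and satisfies $S\succeq vv^\top$. So the matrix with entries $v_aS_{ab}v_b/\|v\|^2$ is feasible for $\vartheta_k(G)$. Its entries sum to $v^\top Sv/\|v\|^2\geq\|v\|^2$.

For the second bound, let $M$ be as in Lemma~\ref{lem:basic}(i), and put $r:=n_+(M)$. After subtracting a small positive multiple of $I$, we may assume that $M$ is invertible. For $x\in\R^V$ let
\[
M_x:=\big(e^{x_a}M_{ab}\,e^{x_b}\big)_{a,b},\qquad f(x):=\tr|M_x|,
\]
where $|M_x|=(M_x^2)^{1/2}$. Since $M_x$ is invertible, $f$ is smooth. With $E_a$ the diagonal matrix unit at $a$,
\[
\frac{\partial f}{\partial x_a}=\tr\big(\sgn(M_x)(E_aM_x+M_xE_a)\big)=2\,|M_x|_{aa}.
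\]
We have $f(x)\geq\tr M_x=\sum_aM_{aa}e^{2x_a}$. Hence $f(x)\to\infty$ as $\|x\|\to\infty$ on the hyperplane $\sum_av_a^2x_a=0$, and $f$ attains a minimum on this hyperplane. Let $X=M_x$ at a minimizer. The Lagrange condition gives a constant $c>0$ with
\[
|X|_{aa}=c\,v_a^2\qquad\text{for all } a\in V.
\]

Write $X=X_+-X_-$, where $X_\pm\succeq0$ and $|X|=X_++X_-$. By Sylvester's law of inertia, $X_+$ has rank $r$. Since $\tr X>0$, we have $\tr X_+\geq\frac12\tr|X|=\frac12c\|v\|^2$. The largest eigenvalue $\lambda$ of $X$ therefore satisfies
\begin{equation}\label{eq:lambda}
\lambda\geq\frac{c\,\|v\|^2}{2r}.
\end{equation}
Let $\xi$ be a unit eigenvector for $\lambda$, and put $D:=\diag(\xi_a/v_a)$. Wherever $X_{ab}\neq0$ we have $U_{ab}=v_av_b$. Together with $-I\preceq U\preceq I$, this gives
\[
\lambda=\xi^*X\xi=\tr(D^*XD\,U)\leq\tr(D^*X_+D)+\tr(D^*X_-D)=\sum_a\frac{|\xi_a|^2}{v_a^2}\,|X|_{aa}=c.
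\]
Comparing with \eqref{eq:lambda} yields $r\geq\|v\|^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The vector $v$ of Lemma~\ref{lem:completion} has positive entries and $\|v\|^2=s^k\Mag_G(s^2)$. Apply Lemma~\ref{lem:scaling}.
\end{proof}

\subsection{Admissible parameters}
Let $\rho(G)$ be the largest $\rho\leq1$ such that $Z(z)$ is invertible for all $|z|<\rho$. It is positive because $Z(0)=I$. The \emph{distance matrices} of $G$ are the $0/1$ matrices $A_i$ with $Z(z)=\sum_iz^iA_i$. They commute when $G$ is distance-regular. They also commute when $G$ is a Cayley graph of an abelian group, that is, when the metric is translation-invariant. This includes the projective, block and cyclic burst metrics studied in~\cite{APR}.

\begin{lemma}\label{lem:admissible}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the distance matrices of $G$ commute. Then $\Phi(z):=\sum_bz^{d(a,b)}$ does not depend on $a$, every $s\in(0,\rho(G))$ is admissible, and $\Mag_G(s^2)=|V|/\Phi(s^2)$.
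\item If $s$ is admissible for $G$ and for $H$, then it is admissible for $G\,\Box\,H$, and $\Mag_{G\Box H}(s^2)=\Mag_G(s^2)\Mag_H(s^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $A_i$ commutes with $J=\sum_jA_j$, so it has constant row sums. Hence $y(s^2)=\one/\Phi(s^2)$. The matrix $Z(z)$ is a linear combination of commuting real symmetric matrices, so it is normal.

(ii) The matrix $Z(z)$ and the vector $y(s^2)$ of the product are the tensor products of those of the factors.
\end{proof}

\subsection{Additive metrics}
Suppose that every $s\in(0,s_0)$ is admissible for $G$, where $0<s_0\leq1$. Since $Z(u)y(u)=\one$, for $0<u<s_0^2$ and $a\in V$ the numbers
\[
\pi^u_a(b):=y_b(u)\,u^{d(a,b)},\qquad b\in V,
\]
form a probability distribution. Let $\mu_a(u)$ be the mean of $d(a,b)$ under this distribution. Define
\begin{equation}\label{eq:rate}
\delta_0:=2\sup_{0<u<s_0^2}\ \min_{a\in V}\mu_a(u),\qquad
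R(\delta):=\sup_{0<u<s_0^2}\Big(\frac\delta2\log u+\log\Mag_G(u)\Big).
\end{equation}
The upper bound in the next theorem follows the type covering argument of rate-distortion theory~\cite{Berger}.

\begin{theorem}\label{th:additive}
Suppose that every $s\in(0,s_0)$ is admissible for $G$. Fix $\delta\in(0,\delta_0)$ and let $k=\lfloor\delta n\rfloor$. As $n\to\infty$, the graph $G^{\Box n}$ can be covered by $e^{nR(\delta)+O(\sqrt n)}$ balls of radius $k/2$. Moreover, each of $\iota_k(G^{\Box n})$, $\vartheta_k(G^{\Box n})$ and $\cov_k(G^{\Box n})$ equals $e^{nR(\delta)+O(\sqrt n)}$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} and Lemma~\ref{lem:admissible}(ii) give $\vartheta_k\geq e^{nR(\delta)}$ and $\iota_k\geq\frac12e^{nR(\delta)}$. Both quantities are at most $\cov_k$, so it remains to construct the covering.

Let $D$ be the diameter of $G$. Each $\mu_a$ is continuous and tends to $0$ as $u\to0$. Choose $0<u_1<u_2<s_0^2$ such that $\mu_a(u_1)<\delta/4$ and $\mu_a(u_2)>\delta/2$ for all $a$. Split $V^n$ into at most $(n+1)^{|V|}$ classes according to the number of occurrences of each letter, and fix one class. For large $n$, the intermediate value theorem gives $u\in[u_1,u_2]$ such that every word $x$ of the class satisfies
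\[
\sum_{i=1}^n\mu_{x_i}(u)=\frac k2-D\sqrt n.
\]

Let $\pi_x$ be the product of the distributions $\pi^u_{x_i}$. If $c$ is drawn from $\pi_x$, then $d(x,c)$ has variance at most $nD^2/4$. By Chebyshev's inequality, it lies in $[k/2-2D\sqrt n,\,k/2]$ with probability at least $3/4$. Now consider the probability distribution
\[
\nu(c):=\prod_{i=1}^n\frac{y_{c_i}(u)}{\Mag_G(u)}=\frac{\pi_x(c)\,u^{-d(x,c)}}{\Mag_G(u)^n},
\]
which is the same for all $x$ in the class. Since $u\geq u_1$, we get
\[
\nu\{c:d(x,c)\leq k/2\}\ \geq\ \frac34\cdot\frac{u^{2D\sqrt n}}{u^{k/2}\Mag_G(u)^n}\ \geq\ e^{-nR(\delta)-C\sqrt n},
\]
where $C$ depends only on $G$ and $\delta$. Draw $\lceil(1+n\log|V|)\,e^{nR(\delta)+C\sqrt n}\rceil$ centres independently from $\nu$. The expected number of uncovered words of the class is less than $1$, so some choice of centres covers the class. Take the union over all classes.
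\end{proof}

\section{Exact rates in several metrics}\label{sec:metrics}

We now apply the results of Section~\ref{sec:main} to particular metrics. Table~\ref{tab:rates} gives an overview. The alphabet is fixed throughout, and the length $n$ grows.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Metric & Result & Range & Common rate of $\iota_k$ and $\vartheta_k$\\
\hline\hline
Hamming & Theorem~\ref{th:hamming} & $0<\delta<1$ & $R_q(\delta)\log q$\\
\hline
City block & Theorem~\ref{th:city} & $0<\delta<m-1$ & Equation~\eqref{eq:city}\\
\hline
Lee, $q$ even & Corollary~\ref{cor:lee} & $0<\delta<q/2$ & sphere-packing rate\\
\hline
Additive, translation-invariant & Theorem~\ref{th:invariant} & $\delta$ small & sphere-packing rate\\
\hline
Varshamov & Corollary~\ref{cor:var} & $0<\delta<1/2$ & $(1-H_2(\delta))\log 2$\\
\hline
\end{tabular}
\medskip
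\caption{The limit of $\frac1n\log\iota_k$ and of $\frac1n\log\vartheta_k$ for $k=\lfloor\delta n\rfloor$.}
\label{tab:rates}
\end{table}

\subsection{Hamming metric}
For the Hamming metric we lose only a polynomial factor, uniformly in $k$. This also covers the block metric with blocks of one fixed size. Put
\[
R_q(\delta):=\begin{cases}1-H_q(\delta/2)&\text{if }0\leq\delta\leq2/q,\\ (1-\delta)\log_q(q-1)&\text{if }2/q\leq\delta\leq1.\end{cases}
\]
The two expressions agree at $\delta=2/q$.

\begin{theorem}\label{th:hamming}
Let $q\geq2$, $1\leq k<n$ and $E:=q^{\,nR_q(k/n)}$. There is a constant $C$, depending only on $q$, such that
\[
\tfrac12E\leq\iota_k(K_q^{\Box n})\leq Cn^{5/2}E,\qquad E\leq\vartheta_k(K_q^{\Box n})\leq Cn^{3/2}E.
\]
The first pair of inequalities also holds for $\cov_k(K_q^{\Box n})$, and the second for the optimal Ratio-type bound.
\end{theorem}

\begin{proof}
For $K_q$, the eigenvalues of $Z(z)$ are $1+(q-1)z$ and $1-z$. So $\rho(K_q)=1/(q-1)$. By Theorem~\ref{th:main}, Lemma~\ref{lem:admissible} and continuity, both $\vartheta_k$ and $2\iota_k$ are at least
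\[
s^k\Big(\frac q{1+(q-1)s^2}\Big)^n\qquad\text{for }0<s\leq\frac1{q-1}.
\]
If $k\leq2n/q$, take $s^2=k/((q-1)(2n-k))$. Otherwise take $s=1/(q-1)$. In both cases the value is $E$.

For the upper bounds we find an anticode $\mathcal A$ with $q^n/|\mathcal A|=O(n^{3/2}E)$. We use anticodes of the kind that appear in the diametric theorem of Ahlswede and Khachatrian~\cite{AK}.

\textbf{Case $k\leq2n/q$.} Let $\mathcal A$ be a ball of radius $t=\lfloor k/2\rfloor$. Then $|\mathcal A|\geq q^{nH_q(t/n)}/(n+1)$. Since $H_q$ is concave and $H_q(0)=0$,
\[
nH_q\Big(\frac k{2n}\Big)-nH_q\Big(\frac tn\Big)\leq nH_q\Big(\frac1{2n}\Big)\leq\tfrac12\log_q(2eqn).
\]
Hence $q^n/|\mathcal A|\leq(n+1)\sqrt{2eqn}\,E$.

\textbf{Case $k>2n/q$.} Here $q\geq3$. Put $t:=\lfloor(n-k)/(q-2)\rfloor$ and $n':=n-k+2t\leq n$. Let $\mathcal A$ consist of the words with at most $t$ nonzero symbols among the first $n'$. Its diameter is at most $2t+n-n'=k$. Since $tq\leq n'\leq tq+q-3$, the number $t$ is a mode of the binomial distribution with parameters $n'$ and $1/q$. Therefore $\binom{n'}t(q-1)^{n'-t}q^{-n'}\geq1/(n+1)$, and
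\[
\frac{q^n}{|\mathcal A|}\leq\frac{q^{n'}}{\binom{n'}t(q-1)^t}\leq(n+1)(q-1)^{n'-2t}=(n+1)E.
\]

With positive probability, $\lceil(1+n\log q)\,q^n/|\mathcal A|\rceil$ random translates of $\mathcal A$ cover the space. This bounds $\cov_k$, and hence $\iota_k$.

Finally, we may assume that $|\mathcal A|>1$, because an edge is an anticode. Sum the matrices $\one_{\sigma\mathcal A}\one_{\sigma\mathcal A}^\top$ over all automorphisms $\sigma$, where $\one_{\sigma\mathcal A}$ is the indicator vector of $\sigma\mathcal A$. The Hamming graph is distance-transitive, so the sum is $p(A)$ for a polynomial $p$ of degree at most $k$. It satisfies $p(\lambda_1)=|\mathcal A|\,W(p)$ and $0\leq\lambda(p)<W(p)$. Its Ratio-type bound is thus at most $q^n/|\mathcal A|$, and so is $\vartheta_k$.
\end{proof}

\begin{corollary}
Let $n\geq4$ be even. The least $r$ for which the words of $\{0,1\}^n$ can be assigned nonzero vectors in $\C^r$, with words at distance at least $n/2$ receiving orthogonal vectors, is $2^{(1-H_2(1/4))n+O(\log n)}$.
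\end{corollary}

\begin{proof}
Take $k=n/2-1$. Lemma~\ref{lem:basic}(ii), applied to the Gram matrix, gives $r\geq\iota_k$. Assigning one basis vector to each part of a partition into anticodes gives $r\leq\cov_k$.
\end{proof}

This is the orthogonal rank studied in~\cite{BZ}. The exponent is $1-H_2(1/4)\approx0.189$.

\subsection{City block metric}
The path is not regular when $m\geq3$, so \ref{A2} and \ref{A3} have to be verified directly.

\begin{lemma}\label{lem:path}
Every $s\in(0,1)$ is admissible for $P_m$. For $0<u<1$, the weighting $y(u)$ equals $1/(1+u)$ at the two ends and $(1-u)/(1+u)$ at the other vertices.
\end{lemma}

\begin{proof}
Let $\Delta$ be the diagonal matrix of degrees. For $|z|<1$, direct multiplication gives the familiar tridiagonal inverse
\[
Z(z)^{-1}=\frac{I-zA+z^2(\Delta-I)}{1-z^2}.
\]
This proves \ref{A1}. Its row sums give the stated weighting, and hence \ref{A2}. In matrix form, $Y=(I-s^2(\Delta-I))/(1+s^2)$.

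Let $|z|=s$. Then $Z(z)^{-1}$ is a scalar multiple of the symmetric matrix $z^{-1}I+z(\Delta-I)-A$. Since $z^{-1}=\bar z/s^2$, the imaginary part of this matrix is
\[
-\frac{\operatorname{Im}z}{s^2}\big(I-s^2(\Delta-I)\big),
\]
a real multiple of $Y$. So $Y^{-1/2}Z(z)^{-1}Y^{-1/2}$ is a scalar multiple of $S+icI$, with $S$ real symmetric and $c$ real. This matrix is normal, and so is its inverse. This proves \ref{A3}.
\end{proof}

\begin{theorem}\label{th:city}
Fix $m\geq2$ and $0<\delta<m-1$, and let $k=\lfloor\delta n\rfloor$. Then $\iota_k(P_m^{\Box n})$ and $\vartheta_k(P_m^{\Box n})$ both equal $e^{nR(\delta)+O(\sqrt n)}$, where
\begin{equation}\label{eq:city}
R(\delta)=\max_{0<u<1}\Big(\frac\delta2\log u+\log\frac{m-(m-2)u}{1+u}\Big)>0.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:path} we may take $s_0=1$, and $\Mag_{P_m}(u)=(m-(m-2)u)/(1+u)$. As $u\to1$, each $\pi_a^u$ tends to the uniform distribution on the two ends. So $\mu_a(u)\to(m-1)/2$ for every $a$, and $\delta_0\geq m-1$. Now apply Theorem~\ref{th:additive}. The function in \eqref{eq:city} vanishes at $u=1$ and has derivative $(\delta-m+1)/2<0$ there. It tends to $-\infty$ as $u\to0$, so it has a positive maximum in $(0,1)$.
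\end{proof}

For $\delta>(m-1)/2$, the Plotkin-type bound recalled in~\cite[Section~4.1]{APR} shows that codes have bounded size. For $(m-1)/2<\delta<m-1$, every weighted inertia bound is nevertheless exponential in $n$.

\subsection{Lee metric and other translation-invariant metrics}
Suppose that the distance matrices of $G$ commute. Then all balls of radius $t$ in $G^{\Box n}$ have the same size, which we denote by $b_n(t)$.

\begin{theorem}\label{th:invariant}
Let $G$ have commuting distance matrices, and put $\rho=\rho(G)$. Fix $\delta$ with
\[
0<\delta<\frac{2\rho^2\,\Phi'(\rho^2)}{\Phi(\rho^2)},
\]
and let $k=\lfloor\delta n\rfloor$. Then $\iota_k(G^{\Box n})$ and $\vartheta_k(G^{\Box n})$ are both within a factor $e^{o(n)}$ of the sphere-packing bound $|V|^n/b_n(\lfloor k/2\rfloor)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:admissible} we may take $s_0=\rho$ in \eqref{eq:rate}. We have $\mu_a(u)=u\Phi'(u)/\Phi(u)$ for every $a$, and this function is increasing. So the assumption says that $\delta<\delta_0$. By Cram\'er's theorem,
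\[
\lim_{n\to\infty}\frac1n\log b_n(\lfloor k/2\rfloor)=\min_{0<u\leq1}\Big(\log\Phi(u)-\frac\delta2\log u\Big).
\]
The minimum is attained where $u\Phi'(u)/\Phi(u)=\delta/2$, and this point lies in $(0,\rho^2)$. Hence $R(\delta)$ is the rate of the sphere-packing bound, and Theorem~\ref{th:additive} completes the proof.
\end{proof}

The theorem applies, in particular, to the Lee metric over any alphabet and to the sum-rank metric with blocks of one fixed size. For even cycles it covers all relative distances.

\begin{corollary}\label{cor:lee}
Let $q\geq4$ be even. The conclusion of Theorem~\ref{th:invariant} holds for $G=C_q$ and every $\delta\in(0,q/2)$.
\end{corollary}

\begin{proof}
Write $q=2h$, and let $|z|<1$. The eigenvalues of $Z(z)$ are indexed by the $q$-th roots of unity $\omega$. As $\omega^h=\omega^{-h}$, they are
\[
\sum_{j=0}^{h-1}(z\omega)^j+\sum_{j=1}^{h}(z/\omega)^j=\frac{(1-\omega^hz^h)(1-z^2)}{(1-z\omega)(1-z/\omega)}\neq0.
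\]
So $\rho(C_q)=1$. Finally, $\Phi'(1)/\Phi(1)=q/4$ is the mean Lee weight.
\end{proof}

\subsection{Varshamov metric}
Let $d_{\mathrm H}$ and $w_{\mathrm H}$ denote Hamming distance and weight. The Varshamov distance on $\{0,1\}^n$ is
\[
d_{\mathrm{Var}}(x,y)=\tfrac12\big(d_{\mathrm H}(x,y)+|w_{\mathrm H}(x)-w_{\mathrm H}(y)|\big).
\]
It is the geodesic distance of a graph $G_{\mathrm{Var}}$; see~\cite[Section~5.3]{APR}.

\begin{corollary}\label{cor:var}
For $1\leq k<n/2$, both $\iota_k(G_{\mathrm{Var}})$ and $\vartheta_k(G_{\mathrm{Var}})$ equal $2^{\,n(1-H_2(k/n))+O(\log n)}$.
\end{corollary}

\begin{proof}
If $d_{\mathrm{Var}}(x,y)\leq k$, then $d_{\mathrm H}(x,y)\leq2k$. By the definitions, $\iota_k(G_{\mathrm{Var}})\geq\iota_{2k}(K_2^{\Box n})$ and $\vartheta_k(G_{\mathrm{Var}})\geq\vartheta_{2k}(K_2^{\Box n})$. Splitting a set of Hamming diameter at most $2k$ according to weight gives at most $n+1$ sets of Varshamov diameter at most $k$. So $\cov_k(G_{\mathrm{Var}})\leq(n+1)\cov_{2k}(K_2^{\Box n})$. Apply Theorem~\ref{th:hamming}.
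\end{proof}

\section{Comparison with Delsarte's bound}\label{sec:delsarte}

In this section we show that each of Delsarte's bound and the weighted inertia bound can be exponentially stronger than the other, depending on the metric.

\subsection{Hamming, Lee and city block metrics}
We use the classical argument of Elias and Bassalygo, in a form that bounds $\vartheta'_k$.

\begin{lemma}\label{lem:elias}
Suppose that there are $\ell>0$ and $\phi:V\to\{0,1\}^L$ with $d_{\mathrm H}(\phi(a),\phi(b))=\ell\,d(a,b)$ for all $a,b\in V$. Let $\delta>0$. For every $\tau>\delta/2$ sufficiently close to $\delta/2$, there is a constant $C$ with the following property. If $G^{\Box n}$ is covered by $T$ balls of radius $\tau n$, then $\vartheta'_{\lfloor\delta n\rfloor}(G^{\Box n})\leq CT$.
\end{lemma}

\begin{proof}
Extend $\phi$ to words coordinatewise, and fix $0<\beta<\min\{1/2,\ell\delta/L\}$. Partition $V^n$ into at most $T$ parts, each contained in one of the balls. For a word $x$ in a part $P$ with centre $c$, put $g_x:=(\phi(x)\oplus\phi(c))-\beta\one\in\R^{Ln}$. Then $\|g_x\|^2\leq Ln$. For a far pair $x,x'\in P$,
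\begin{align*}
\langle g_x,g_{x'}\rangle&=\ell\big(\tfrac12-\beta\big)\big(d(x,c)+d(x',c)\big)-\tfrac\ell2\,d(x,x')+\beta^2Ln\\
&\leq n\big(\ell\tau(1-2\beta)-\tfrac12\ell\delta+\beta^2L\big)=:-\varepsilon n.
\end{align*}
The number $\varepsilon$ is positive for $\tau=\delta/2$, and hence also for slightly larger $\tau$.

Let $X$ be feasible for $\vartheta'_{\lfloor\delta n\rfloor}$. Let $S_P$ and $t_P$ be the entry sum and the trace of its principal submatrix on $P$. Since $X$ is positive semidefinite and nonnegative,
\[
0\leq\sum_{x,x'\in P}X_{xx'}\langle g_x,g_{x'}\rangle\leq Ln\,t_P-\varepsilon n\,(S_P-t_P).
\]
Thus $S_P\leq Ct_P$ with $C:=1+L/\varepsilon$. Write $X$ as a Gram matrix. The triangle and Cauchy--Schwarz inequalities give
\[
\sum_{x,x'}X_{xx'}\leq\Big(\sum_P\sqrt{S_P}\Big)^2\leq T\sum_PS_P\leq CT.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:delsarte}
Let $G$ be a complete graph, an even cycle or a path, with diameter $D$. Fix $0<\delta<D$ and let $k=\lfloor\delta n\rfloor$. There is $c>0$ such that for all large $n$,
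\[
\vartheta'_k(G^{\Box n})\leq e^{-cn}\min\big\{\iota_k(G^{\Box n}),\,\vartheta_k(G^{\Box n})\big\}.
\]
\end{theorem}

\begin{proof}
Paths and even cycles embed isometrically in hypercubes. Mapping the vertices of $K_q$ to the unit vectors doubles distances. So Lemma~\ref{lem:elias} applies in all three cases.

Let $G$ be a path or an even cycle. By Lemma~\ref{lem:elias} and the covering of Theorem~\ref{th:additive}, we have $\vartheta'_k\leq e^{nR(2\tau)+O(\sqrt n)}$ for some $\tau$ with $\delta<2\tau<D$. The proofs of Theorems~\ref{th:city} and~\ref{th:invariant} show that the supremum defining $R(2\tau)$ is attained at some $u<1$. Hence $R(2\tau)<R(\delta)$, as required.

Let $G=K_q$ and $\delta\leq2/q$. Choose $\tau$ as in Lemma~\ref{lem:elias} with $\delta/2<\tau<1-1/q$. Random translates cover the space with $q^{n(1-H_q(\tau))+o(n)}$ balls of radius $\tau n$. Since $H_q(\tau)>H_q(\delta/2)$, the claim follows from Theorem~\ref{th:hamming}.

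Finally, let $G=K_q$ and $\delta>2/q$. Summing a feasible matrix over the last coordinate of both indices shows that $\vartheta'_k(K_q^{\Box n})\leq\vartheta'_{k-1}(K_q^{\Box(n-1)})$ for $k\geq2$. Repeat this until the length is $n':=\lceil q(n-k)/(q-2)\rceil$, which is at most $n$ for large $n$. The distance parameter is then $n'-(n-k)\geq2n'/q$. The previous case gives $c'>0$ with $\vartheta'_k(K_q^{\Box n})\leq q^{n'(R_q(2/q)-c')}$. Since $n'R_q(2/q)=nR_q(\delta)+O(1)$ and $n'$ is linear in $n$, the claim follows again from Theorem~\ref{th:hamming}.
\end{proof}

\begin{remark}
The bound of Chen and Zhang~\cite[Theorem~3]{ABM} gives $\iota_k\geq(\theta_1-\theta_N)/(\theta_2-\theta_N)$, where $\theta_1\geq\dots\geq\theta_N$ is the spectrum of a nonempty regular spanning graph whose edges are far pairs. Let $A'$ be the adjacency matrix of that graph. Then $\theta_2\geq0$, and $(I+A'/|\theta_N|)/N$ is feasible for $\vartheta'_k$. So this lower bound never exceeds $\vartheta'_k$. By Theorem~\ref{th:delsarte}, it cannot give the rates found here for the Hamming, even Lee and city block metrics. This is why Lemma~\ref{lem:scaling} allows weights of both signs on far pairs.
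\end{remark}

\subsection{A metric in which inertia is stronger}
At large relative distance the comparison can be reversed, even when the distance matrices commute. Our example is built on the graph with which Haemers~\cite{Haemers} separated rank from the theta number.

Let $H$ be the complement of the Schl\"afli graph. It has $27$ vertices, and its adjacency matrix $A_H$ has eigenvalues $10$, $1$ and $-5$ with multiplicities $1$, $20$ and $6$. Put $Q:=2048$, and let $G$ be the strong product of $H$ and $K_Q$. Two distinct vertices of $G$ are at distance $1$ if their $H$-coordinates are equal or adjacent, and at distance $2$ otherwise. The three possibilities for the $H$-coordinates define a symmetric association scheme, so $\vartheta'_k(G^{\Box n})$ is Delsarte's bound in the product scheme.

\begin{proposition}\label{prop:example}
For this graph $G$ and every $n\geq1$,
\[
\iota_n(G^{\Box n})\leq7^n\qquad\text{and}\qquad\vartheta'_n(G^{\Box n})\geq8^n.
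\]
\end{proposition}

\begin{proof}
The matrix $(I-A_H)\otimes J_Q$ has unit diagonal and rank $7$, and it vanishes on pairs at distance $2$. Its $n$-th tensor power vanishes on pairs at distance greater than $n$. Lemma~\ref{lem:basic}(ii) gives the first inequality.

The complement of $H$ has adjacency matrix $\bar A_H$ with eigenvalues $16$, $4$ and $-2$. Hence
\[
F:=\big((I+\tfrac12\bar A_H)\otimes J_Q\big)^{\otimes n}
\]
is positive semidefinite and nonnegative, with row sums $(9Q)^n$. Let $F'$ agree with $F$ on pairs at distance at most $n$ and vanish elsewhere. All rows of $F'$ have the same sum $\sigma$. For $z=1/128$ and any word $x$,
\[
\sigma\leq z^{-n}\sum_{x'}F_{xx'}z^{d(x,x')}=\big(z^{-1}+Q-1+8Qz\big)^n=2303^n.
\]
Since $F'$ is symmetric and nonnegative, $\sigma I-F'\succeq0$. So $\sigma I+F-F'$ is positive semidefinite and nonnegative, and it vanishes on near pairs of distinct words. Its diagonal entries are $\sigma$ and its row sums are $(9Q)^n$. Dividing it by its trace gives $\vartheta'_n(G^{\Box n})\geq(18432/2303)^n\geq8^n$.
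\end{proof}

\end{document}
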